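# The Number of Domains Needed to Turn a Failure into a Type Error

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the three-valued semantics of Barbosa, Florido and Santos Costa, an equation between different values is *false* if they lie in the same semantic domain and *wrong*, a type error, if they do not. We ask which failures become type errors for some choice of finitely many domains, and how many domains are needed. Our domains partition the Herbrand universe of a finite signature, and function symbols are total. We prove that a non-unifiable conjunction of $m$ equations is wrong in every state for some partition into at most $2^m$ regular types, whatever the size of its terms. This bound is attained for every $m$. The least number of domains, arbitrary or regular, is not computable: for each $K\ge2$, no algorithm separates the conjunctions that need two domains from those that need more than $K$. Finally, we treat definite programs whose predicates are typed by sets of tuples of domains. The queries that finitely many domains can turn into type errors are exactly the finitely failed ones. In the worst case, the number of domains is triply exponential in the size of the query plus the depth of its failure.

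## 1 Introduction

A logic program may have no answer because the data do not match, or because it compares things that should never have been compared. Barbosa, Florido and Santos Costa [2] separate these two situations with the weak Kleene logic. They divide the values into finitely many disjoint domains and give an equation between values of different domains a third truth value, *wrong*, which spreads through every connective.

The border between failure and type error then depends on the domains. The opening examples of [2] make this point with two extreme choices. With a single domain no equation is wrong, and with one domain for each term every unsuccessful equation is wrong. The second choice, however, uses infinitely many domains. This suggests a question: *which failures become type errors with finitely many domains, and how many domains does it take?* Since a goal has variables, the same few domains must expose an error in infinitely many states.

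**Example 1:** The body of the following clause fails.

```
p(X) :- f(a,X) = f(X,b).
```

Let one domain consist of the terms $f(u,v)$ in which exactly one of $u,v$ is $a$, and let a second domain hold all other terms. For every value of `X`, exactly one side of the equation lies in the first domain. Two domains therefore make the body wrong in every state.

**Example 2:** This body also fails. Each underscore is a new variable.

```
q(U) :- h(a,_) = h(U,_), h(_,U) = h(_,b).
```

If terms $h(a,u)$ and $h(b,v)$ share a domain, then setting `U` to $b$ gives a state in which the body is merely false. If $h(u,a)$ and $h(v,b)$ share a domain, the same happens with `U` set to $a$. So the terms $h(a,a)$, $h(a,b)$, $h(b,a)$ and $h(b,b)$ must lie in four different domains.

For Herbrand interpretations over finite signatures, with total function symbols, our contributions are:

1. An exact worst case. A failing conjunction of $m$ equations needs at most $2^m$ domains, each definable by a type, and some need this many (Theorems 1 and 2).
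2. A proof that the least number of domains, arbitrary or definable by types, can be neither computed nor approximated. Moreover, requiring definable domains can raise this number from two to any power of two (Theorem 3 and Corollary 1).
3. An extension to definite programs whose predicates are typed by sets of tuples of domains. The possible type errors are exactly the finite failures, with triply exponential upper and lower bounds on the number of domains (Theorems 4 and 5).

Later work on this semantics, on typed resolution [3] and typed unification [4], fixes the domains in advance. The closest earlier result comes from universal algebra. Extending work of Braitt, Hobby and Silberger [7], Hobby [11] proved that two non-unifiable terms take different values, under every assignment, in some finite algebra. It follows that finitely many domains suffice for a failing conjunction. The idea of adding bits modulo 2 along paths of a term comes from these papers, and our bound for $m=1$ is implicit in Hobby's proof. Hobby's theorem is stated without a bound. Our proof of Theorem 1 gives an algebra with at most $2^n$ elements for $n$ non-variable subterms.

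The connection between finite failure and downward fixed point iteration is due to Apt and van Emden [1]. Finite pre-interpretations have been used to show that queries have no solution [8] and to build analyses from regular types [10]. The equivalence in Theorem 4 combines the fixed point argument with separation in finite algebras, and Theorem 5 determines its cost.

Regular colourability is undecidable for automatic graphs [5], even with a gap between two and infinitely many colours [14]. Those reductions use an automaton to specify the edges. Here the only data is one conjunction of equations, and the picture is different: one equation never needs a third domain, and unification decides whether finitely many domains suffice. Our reduction rests on an encoding of clauses by equations (Lemma 2). It also uses a first-order adaptation (Lemma 3) of the idea behind the combinatorial gap theorem of Barto and Kozik [6].

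All proofs are in the appendix.

## 2 Domains and Type Errors

In this section we specialize the semantics of [2] to Herbrand interpretations. Let $\Sigma$ be a finite signature with at least one constant, and let $H$ be its set of ground terms. A *partition* $\mathcal D$ divides $H$ into non-empty *domains*. We write $u\approx v$ if $u$ and $v$ are in the same domain. A *state* $\sigma$ maps variables to $H$, and

$$
[\![s=t]\!]_{\mathcal D,\sigma}=
\begin{cases}
\mathit{true} & \text{if } s\sigma=t\sigma,\\
\mathit{false} & \text{if } s\sigma\ne t\sigma \text{ and } s\sigma\approx t\sigma,\\
\mathit{wrong} & \text{otherwise.}
\end{cases}
$$

A conjunction is wrong exactly when one of its members is wrong. In [2], applying a function outside its domain is also wrong. We keep function symbols total, since otherwise errors could be produced just by leaving a symbol undefined.

**Definition 1 (Kinds of partition):** A partition is *finite* if it has finitely many domains. It is *compositional* if $\approx$ is a congruence, that is, if $f$ and the domains of $u_1,\dots,u_k$ determine the domain of $f(u_1,\dots,u_k)$. It is *regular* if some finite compositional partition refines it. A relation on $H$ is *regular* if it is invariant, in each argument, under some congruence with finitely many classes.

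The regular partitions are the finite partitions into regular tree languages [9]. These languages are the sets denoted by the closed types of [2] built from constants, function symbols, sums and the recursion operator $\mu$. Compositional partitions also give each function symbol one result domain for each tuple of argument domains.

**Definition 2 (Domain number):** A *system* $E$ is a finite conjunction of equations. A partition *rejects* $E$ if $E$ is wrong in every state. The *domain number* $\chi(E)$ is the least number of domains in a partition that rejects $E$. The numbers $\chi_{\rm reg}(E)$ and $\chi_{\rm comp}(E)$ are defined in the same way for regular and for compositional partitions.

A unifiable system is true in some state, so no partition rejects it. A partition with one domain rejects nothing. Every refinement of a rejecting partition is rejecting.

## 3 Domains for a Failing System

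Here we build domains from the run of a failing unification. Take an alphabet with a letter $f$ for each symbol of $\Sigma$ and a letter $f_j$ for each argument position $j$ of $f$. The *address* of a subterm occurrence is the word of letters $f_j$ that leads to it from the root. For ground terms define

$$
\mathit{paths}(f(u_1,\dots,u_k))=\{f\}\cup\bigcup_{j=1}^{k} f_j\cdot \mathit{paths}(u_j).
$$

For a language $L$ over this alphabet, put $c_L(u)=|L\cap \mathit{paths}(u)| \bmod 2$.

**Lemma 1 (Parity certificate):** *If $s_1=t_1,\dots,s_m=t_m$ is not unifiable, then there are regular word languages $L_1,\dots,L_m$ such that, in every state $\sigma$,*

$$
\sum_{i=1}^m \big(c_{L_i}(s_i\sigma)+c_{L_i}(t_i\sigma)\big)=1 \pmod 2 .
$$

In Example 1 we may take $L_1=\{f_1a,\ f_2a\}$. Unification may use an equation many times, but the lemma merges all these uses into one bit.

**Theorem 1 (One bit per equation):** *Let $E$ be a non-unifiable system with $m$ equations and $n$ distinct non-variable subterms. Then*

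$$
2\le\chi(E)\le\chi_{\rm reg}(E)\le 2^m
\qquad\text{and}\qquad
\chi_{\rm reg}(E)\le\chi_{\rm comp}(E)\le 2^n .
$$

**Example 3:** The compositional bound must depend on the size of the terms. Consider

```
[_,...,_,a|_] = [_,...,_,b|_]
```

with $a$ and $b$ in position $k$. Here $\chi_{\rm reg}=2$ and $n=2k+2$. Take two lists of length $k$ over $\{a,b\}$ that differ in position $i$. Prefixing both with $k-i$ copies of $a$ gives instances of the two sides. A rejecting compositional partition must therefore separate the two lists, so $\chi_{\rm comp}\ge 2^k=2^{n/2-1}$.

## 4 The Least Number of Domains

### 4.1 Clauses as equations

We now generalize Example 2 to a family of systems whose domain numbers can be described exactly. Fix $r\ge1$ and $k\ge0$. Suppose that $\Sigma$ contains distinct constants $a,b$ and a symbol $h$ of arity $k+r$.

Let $O_1,\dots,O_r$ be $k$-ary relation symbols. A *positive clause* is a non-empty disjunction of atoms $O_i(\bar t)$. A *model* of a set of clauses interprets its relation symbols on $H$ so that all ground instances are true. A model is *regular* if all its relations are regular.

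**Definition 3 (Load):** Let $\Psi$ be a finite non-empty set of positive clauses. The *load* of a model is the largest number of relations $O_i$ that hold of one tuple $\bar t\in H^k$. We write $\mathit{ld}(\Psi)$ for the least load of a model, and $\mathit{ld}_{\rm reg}(\Psi)$ for the least load of a regular model.

Making every atom true gives a regular model, so both numbers lie between $1$ and $r$.

**Definition 4 (The system $E_\Psi$):** Let $\Psi=\{K_1,\dots,K_q\}$, with the clauses renamed apart. Put $U_0=a$ and $U_q=b$, and let $U_1,\dots,U_{q-1}$ be new variables. For each atom $O_i(\bar t)$ of each $K_j$, the system $E_\Psi$ contains the equation

$$
h(\bar t,\ \_,\dots,\_,U_{j-1},\_,\dots,\_)\;=\;h(\bar t,\ \_,\dots,\_,U_{j},\_,\dots,\_),
$$

where $U_{j-1}$ and $U_j$ occupy the $i$-th of the last $r$ positions.

Informally, $O_i(\bar t)$ says that the domain of $h(\bar t,u_1,\dots,u_r)$ reveals whether $u_i$ is $a$ or $b$. Each further argument revealed at the same $\bar t$ doubles the number of domains required.

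**Lemma 2 (Domains and load):** $\chi(E_\Psi)=2^{\mathit{ld}(\Psi)}$ *and* $\chi_{\rm reg}(E_\Psi)=2^{\mathit{ld}_{\rm reg}(\Psi)}$. *In particular, $E_\Psi$ is not unifiable.*

**Theorem 2 (Sharpness):** *For every $m\ge1$, some system $E$ of $m$ equations, over two constants and one $m$-ary symbol, has $\chi(E)=2^m$.*

### 4.2 Undecidability

Positive clauses are always satisfiable, but a bound on the load acts as a form of negation. The weakest non-trivial bound is already enough. Below, an *$R$-theory* is a finite set of non-empty clauses whose literals have the form $R(t)$ or $\neg R(t)$, for one unary relation symbol $R$.

**Lemma 3 (Load gap):** *From $r\ge2$ and an $R$-theory $\Phi$ one can compute a finite non-empty set $\Psi$ of positive clauses, over symbols $O_1,\dots,O_r$ of arity $r-1$, such that:*

- *$\mathit{ld}(\Psi)$ is $1$ if $\Phi$ has a model, and $r$ otherwise;*
- *$\mathit{ld}_{\rm reg}(\Psi)$ is $1$ if $\Phi$ has a regular model, and $r$ otherwise.*

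*The number of atom occurrences in $\Psi$ is bounded in terms of $r$ and the number of literal occurrences in $\Phi$.*

The two lemmas give our main result.

**Theorem 3 (Domain gap):** *Let $r\ge2$, and let $\Sigma$ contain $a$, $b$ and a symbol $h$ of arity $2r-1$. From an $R$-theory $\Phi$ one can compute a non-unifiable system $E$ such that*

$$
\chi(E)=\begin{cases}2&\text{if $\Phi$ has a model,}\\2^r&\text{otherwise,}\end{cases}
\qquad
\chi_{\rm reg}(E)=\begin{cases}2&\text{if $\Phi$ has a regular model,}\\2^r&\text{otherwise.}\end{cases}
$$

An algorithm *separates* two disjoint classes if it halts on every input, answering yes on the first class and no on the second.

**Corollary 1:** *For every $r\ge2$ there are a signature and a number $m$ such that the following hold for non-unifiable systems with at most $m$ equations.*

1. *No algorithm separates the systems with $\chi_{\rm reg}=2$ from those with $\chi=2^r$.*
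2. *This remains true if the first class is restricted to systems rejected by a finite compositional partition in which all ground instances of the sides of the equations lie in just two domains.*
3. *Some system has $\chi=2$ and $\chi_{\rm reg}=2^r$.*

Hence, for any function $g:\mathbb N\to\mathbb N$, no algorithm takes a signature and a non-unifiable system $E$ and returns a number between $\chi(E)$ and $g(\chi(E))$. To see this, choose $r$ with $2^r>g(2)$. The same holds for $\chi_{\rm reg}$.

In contrast, $\chi_{\rm comp}$ can be computed by searching through finite algebras. Part 2 shows that undecidability returns for compositional partitions if we count only the domains in which values are compared.

## 5 Programs

In this section we add predicates. A *goal* is a conjunction of equations and of calls $p(Y_1,\dots,Y_n)$ with variable arguments, and a query is a goal. Programs are finite, definite and in the normal form of [2]. Thus each predicate has one clause $p(X_1,\dots,X_n) \mathrel{:\!-} G_1;\dots;G_l$, where the $X_j$ are distinct and the *branches* $G_i$ are goals.

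A *typing* $\Theta$ over $\mathcal D$ gives each $n$-ary predicate $p$ a set $\Theta(p)$ of $n$-tuples of domains. A call to $p$ is wrong in a state exactly when the tuple of domains of its arguments is outside $\Theta(p)$. Whether the remaining calls are true or false has no effect on whether a goal is wrong.

**Definition 5 (Rejected query):** Let $F(\Theta)(p)$ consist of the tuples of domains of $(X_1\sigma,\dots,X_n\sigma)$, for all states $\sigma$ in which some branch of $p$ is not wrong under $\Theta$. A typing is *supported* if $\Theta(p)\subseteq F(\Theta)(p)$ for all $p$. The partition $\mathcal D$ *rejects* a query if the query is wrong in every state under every supported typing.

So a predicate may be used at any tuple of domains that one of its branches accounts for. For queries without calls, this agrees with Definition 2.

We take unions of tuples of domains, as in [3]. The clause rules of [2] form sums argument by argument, which gives the same result for unary predicates. For higher arities, Theorem 4 needs unions of tuples. With the facts $p(a,a)$ and $p(b,b)$, argumentwise sums admit the failing call $p(a,b)$ for every partition.

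**Definition 6 (Finite failure):** The *unfolding of depth $0$* of a goal is obtained by deleting its calls. An *unfolding of depth $d+1$* replaces each call $p(\bar Y)$ by an unfolding of depth $d$ of some branch of $p$, with $\bar Y$ substituted for the head variables and all other variables fresh. A query *fails at depth $d$* if none of its unfoldings of depth $d$ is unifiable. It *fails finitely* if it fails at some depth.

This is the usual finite failure under a fair selection rule, with the occurs check [12].

**Theorem 4 (Type errors and finite failure):** *For every program and query $Q$, the following are equivalent:*

1. *$Q$ fails finitely;*
2. *some finite partition rejects $Q$;*
3. *some finite compositional partition rejects $Q$.*

Write $\exp_3(x)=2^{2^{2^x}}$.

**Theorem 5 (Domains for a query):** *For a fixed program, every query of size $q$ that fails at depth $d$ is rejected by a compositional partition with at most $\exp_3(O(q+d))$ domains. Conversely, there are a fixed program and queries $Q_d$ of size $O(d)$, for $d\ge1$, such that $Q_d$ fails at depth $d+1$ and every partition rejecting $Q_d$ has at least $\exp_3(d)$ domains.*

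## 6 Conclusion

When function symbols are total and predicates are typed by sets of tuples of domains, every finite failure is a type error for some finite choice of domains. Failures differ in how many domains this takes. For $m$ equations the worst case is exactly $2^m$, while the optimum for a given system, over arbitrary or regular partitions, cannot even be approximated.

We leave two questions open. The first is the least $m$ for which $\chi$ is uncomputable on systems of $m$ equations. For $m=2$ the only possible values are $2$, $3$ and $4$. The second is how many domains are needed if each must be a tuple-distributive type, since the parity classes of Lemma 1 need not be of this kind.

## APPENDIX

### Proof of Lemma 1 (Parity certificate)

All sums are modulo 2. Write $w^{-1}L=\{v : wv\in L\}$, and let $\triangle$ denote symmetric difference. The definitions give $c_{L\triangle L'}=c_L+c_{L'}$ and

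$$
c_L(f(u_1,\dots,u_k))=[f\in L]+\sum_{j} c_{f_j^{-1}L}(u_j), \tag{1}
$$

where a bracketed condition is $1$ if it holds and $0$ otherwise.

Let $\delta_L(s=t)$ be the function $\sigma\mapsto c_L(s\sigma)+c_L(t\sigma)$. A *certificate* assigns a regular language to each equation so that these functions sum to the constant $1$.

The algorithm of Martelli and Montanari [13] transforms a non-unifiable system, in finitely many steps of the kinds listed below, into one that contains a clash or an occurs-check failure. We use induction on the number of steps.

*Base cases.* Every equation except the failing one receives $\emptyset$.

- **Clash,** $f(\bar s)=g(\bar t)$ with $f\ne g$. Take $L=\{f\}$.
- **Occurs check,** $X=t$ with $X$ at a non-empty address $w$ of $t$. Take $L=w^*\Sigma$. The set $L\cap\mathit{paths}(t\sigma)$ consists of the root symbol of $t$ and the words in $w\cdot(L\cap\mathit{paths}(X\sigma))$. Hence $c_L(t\sigma)=1+c_L(X\sigma)$.

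*Inductive step.* We turn a certificate for the system after a step into one for the system before it. Languages not mentioned are unchanged.

- **Deleting $X=X$, or exchanging the sides of an equation.** A deleted equation receives $\emptyset$, and a reversed equation keeps its language.
- **Decomposing $f(\bar s)=f(\bar t)$ into the equations $s_j=t_j$.** If these have languages $L_j$, give the original equation $L=\bigcup_j f_jL_j$. By (1), $\delta_L(f(\bar s)=f(\bar t))=\sum_j\delta_{L_j}(s_j=t_j)$.
- **Eliminating a variable.** The equation $X=t$ is kept, and each other equation $e_i$ becomes $e_i[t/X]$. Let their languages be $L_0$ and $L_i$. For any term $s$ and language $L$, induction on $s$ using (1) gives
$$
c_L(s[t/X]\sigma)=c_L(s\sigma)+\sum_w\delta_{w^{-1}L}(X=t)(\sigma),
$$
where $w$ ranges over the addresses of $X$ in $s$. Therefore
$$
\delta_{L_i}(e_i[t/X])=\delta_{L_i}(e_i)+\delta_{M_i}(X=t),
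$$
where $M_i$ is a finite symmetric difference of quotients of $L_i$, and so is regular. Keep $L_i$ for $e_i$, and give $X=t$ the symmetric difference of $L_0$ and all the $M_i$. The total sum is unchanged. ∎

### Proof of Theorem 1 (One bit per equation)

Take the languages of Lemma 1, and partition $H$ by the value of $(c_{L_1},\dots,c_{L_m})$. There are at most $2^m$ domains. In each state some summand of the certificate equals $1$, and the corresponding equation is wrong.

The languages $L_i$ have finitely many quotients $w^{-1}L_i$. By (1), agreement of all the functions $c_{w^{-1}L_i}$ is a congruence with finitely many classes. It refines our partition, so $\chi_{\rm reg}(E)\le2^m$.

For the compositional bound, introduce a variable $Z_t$ for each subterm $t$ of $E$, including the variables. Identify $Z_s$ with $Z_t$ for each equation $s=t$ of $E$. Let $E'$ consist of the equations

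$$
Z_t=f(Z_{t_1},\dots,Z_{t_k}),
$$

one for each of the $n$ non-variable subterms $t=f(t_1,\dots,t_k)$. In any $\Sigma$-algebra, $E$ has a solution if and only if $E'$ does. In particular $E'$ is not unifiable, so a partition $\mathcal D'$ with at most $2^n$ domains rejects it.

Choose a term $u_D$ in each domain $D$ of $\mathcal D'$. Make the set of domains into an algebra $A$ by letting $f^A(D_1,\dots,D_k)$ be the domain of $f(u_{D_1},\dots,u_{D_k})$. If $\alpha$ solved $E'$ in $A$, then no equation of $E'$ would be wrong in the state $Z\mapsto u_{\alpha(Z)}$. Thus neither $E'$ nor $E$ has a solution in $A$.

Let $\eta:H\to A$ be the evaluation homomorphism. Its kernel is a compositional partition with at most $2^n$ domains. If $E$ were not wrong in some state $\sigma$ for this partition, then $\eta\circ\sigma$ would solve $E$ in $A$. Hence $\chi_{\rm comp}(E)\le 2^n$. The other inequalities follow from the definitions. ∎

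### Proof of Lemma 2 (Domains and load)

*From a model to a partition.* Take a model of load $\ell$. We colour $H$ with words in $\{0,1\}^\ell$. To colour $h(\bar t,u_1,\dots,u_r)$, list the bits $[u_i=a]$ for those $i$ such that $O_i(\bar t)$ holds, in increasing order of $i$, and pad with zeros. Terms with another root receive $0^\ell$. The domains are the non-empty colour classes.

Let $\sigma$ be a state. Since $U_0=a$ and $U_q=b$, there is a $j$ with $U_{j-1}\sigma=a$ and $U_j\sigma\ne a$. Some atom $O_i(\bar t\sigma)$ of $K_j\sigma$ is true. The two sides of its equation have the same first $k$ arguments, so their colours record the same indices. They differ in the bit for $i$, and the equation is wrong. Thus at most $2^\ell$ domains reject $E_\Psi$.

Suppose that the model is invariant under a congruence $\equiv$ with finitely many classes. Intersecting it with the congruence whose classes are $\{a\}$ and $H\setminus\{a\}$, we may assume that $\{a\}$ is a class. Relate two terms if they have the same root and $\equiv$-equivalent arguments. This is a congruence with finitely many classes, and related terms have the same colour. So the partition is regular.

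*From a partition to a model.* Let $\mathcal D$ reject $E_\Psi$. Declare $O_i(\bar t)$ true if

$$
h(\bar t,\bar u)\not\approx h(\bar t,\bar v)\quad\text{for all }\bar u,\bar v\in\{a,b\}^r\text{ with }u_i=a\text{ and }v_i=b. \tag{2}
$$

These relations are invariant under every congruence that refines $\mathcal D$, so they are regular if $\mathcal D$ is.

Suppose that some ground instance of $K_j$ is false. Define a state as follows.

- The variables of $K_j$ take their values in that instance.
- Each variable $U_l$ is $a$ for $l<j$, and $b$ for $l\ge j$.
- In each equation coming from $K_j$, the anonymous variables take their values from a pair $\bar u,\bar v$ that violates (2) for the corresponding atom.
- All remaining variables are $a$.

Each equation coming from $K_j$ then has both sides in one domain, and every other equation has identical sides. This contradicts rejection, so the relations form a model.

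If $\ell$ of the relations hold at $\bar t$, let $\bar u$ vary over $\{a,b\}$ in those $\ell$ coordinates, with the others fixed to $a$. By (2), the resulting $2^\ell$ terms $h(\bar t,\bar u)$ lie in different domains. Hence $\mathcal D$ has at least $2^\ell$ domains, where $\ell$ is the load of this model. ∎

### Proof of Theorem 2 (Sharpness)

Take $k=0$ and $r=m$, and let $\Psi$ consist of the unit clauses $O_1,\dots,O_m$. Its only model has load $m$, and $E_\Psi$ has $m$ equations. Apply Lemma 2. ∎

### Proof of Lemma 3 (Load gap)

*Construction.* Put $k=r-1$. Add the clause $R(X)\vee\neg R(X)$ to $\Phi$, which does not change its models. Let $z$ be the largest number of literals in a clause, and define

$$
j_k=k,\qquad j_i=1+z\,j_{i+1}\quad(0\le i<k),\qquad N=j_0 .
$$

For literals $\lambda_1,\dots,\lambda_k$ with arguments $t_1,\dots,t_k$, let $\langle\lambda_1,\dots,\lambda_k\rangle$ be the atom $O_i(t_1,\dots,t_k)$, where $i$ is the position of the first negative literal. If all the literals are positive, take $i=r$.

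For each sequence $C_1,\dots,C_N$ of clauses of $\Phi$, with repetitions allowed and variables renamed apart, form

$$
\bigvee_{\lambda_1\in C_1,\ \dots,\ \lambda_N\in C_N}\ \ \bigwedge_{1\le p_1,\dots,p_k\le N}\langle\lambda_{p_1},\dots,\lambda_{p_k}\rangle . \tag{3}
$$

Distributivity turns each formula (3) into a conjunction of positive clauses. Let $\Psi$ contain all these clauses. Its number of atom occurrences is bounded as claimed.

*From a model of $\Phi$ to load $1$.* Let $\rho\subseteq H$ be a model of $\Phi$. Let $O_i(t_1,\dots,t_k)$ hold exactly when $i$ is the first position with $t_i\notin\rho$, taking $i=r$ if there is no such position. Each ground instance of (3) is satisfied by choosing literals that are true in $\rho$. This model has load $1$, and it is regular if $\rho$ is.

*From load less than $r$ to a model of $\Phi$.* Fix a model of $\Psi$ with load less than $r$. It remains to construct a model of $\Phi$ that is regular whenever the fixed model is.

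By an *instance* we mean a ground instance of a clause of $\Phi$, regarded as a set of literals. Call a set $T$ of ground literals *good* if $\langle\lambda_1,\dots,\lambda_k\rangle$ is true for all $\lambda_1,\dots,\lambda_k\in T$. Call a set $S$ *$j$-robust* if, for any collection of at most $j$ instances, some good superset of $S$ meets all of them. By (3), the empty set is $N$-robust.

**Claim.** If $S$ is $(1+zj)$-robust, then the set

$$
M(S,j)=\{\lambda : S\cup\{\lambda\}\text{ is $j$-robust}\}
$$

meets every instance.

Suppose that it misses an instance $C$. For each $\lambda\in C$, choose at most $j$ instances witnessing that $S\cup\{\lambda\}$ is not $j$-robust. Together with $C$, these are at most $1+zj$ instances, so some good $T\supseteq S$ meets them all. Then $T$ contains some $\lambda\in C$ and meets all the witnesses for $\lambda$. This contradiction proves the claim.

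We now try to choose terms $t_1,\dots,t_k$ so that each $S_i=\{R(t_1),\dots,R(t_i)\}$ is $j_i$-robust, starting from $S_0=\emptyset$. Given $S_i$ with $i<k$, put $M=M(S_i,j_{i+1})$. There are two cases.

- **$M$ contains no complementary pair.** Put $\rho=\{t:R(t)\in M\}$. Every literal of $M$ is true in $\rho$, so $\rho$ is a model of $\Phi$ by the claim. Suppose that $O_1,\dots,O_r$ are invariant under a congruence $\equiv$, and that $t\equiv t'$. A good set containing $R(t)$ stays good when $R(t')$ is added, so $R(t)\in M$ implies $R(t')\in M$. Thus $\rho$ is also invariant under $\equiv$, and we are done.
- **$M$ contains both $R(t)$ and $\neg R(t)$ for some $t$.** Put $t_{i+1}=t$. Then both $S_{i+1}$ and $S_i\cup\{\neg R(t_{i+1})\}$ are $j_{i+1}$-robust.

Assume that the second case occurs at all $k$ stages. For $1\le i\le k$, the set $S_{i-1}\cup\{\neg R(t_i)\}$ is $k$-robust, because $j_i\ge k$. It therefore has a good superset that meets each of the $k$ instances $R(t_l)\vee\neg R(t_l)$. From this superset choose $R(t_1),\dots,R(t_{i-1}),\neg R(t_i)$, followed by literals with arguments $t_{i+1},\dots,t_k$. Goodness gives $O_i(t_1,\dots,t_k)$.

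The set $S_k$ also has a good superset, which gives $O_r(t_1,\dots,t_k)$. So all $r$ relations hold of one tuple, contrary to the bound on the load. The first case must therefore occur. ∎

### Proof of Theorem 3 (Domain gap)

Take $\Psi$ from Lemma 3, put $E=E_\Psi$, and apply Lemma 2. ∎

### Proof of Corollary 1

*Part 1.* There are disjoint recursively enumerable sets that no decidable set separates. So we may fix a deterministic Turing machine for which no algorithm separates the inputs on which it halts and accepts from those on which it halts and rejects.

Write its configurations as terms $q(\mathit{left},\mathit{right})$, where $q$ is the control state and the two halves of the tape are lists. The symbol $h$ is not used in these terms. There are finitely many rules $s\to t$ whose ground instances with a configuration on the left are exactly the steps of the machine. For an input $x$ with initial configuration $u_x$, let $\Phi_x$ consist of

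$$
R(u_x),\qquad \neg R(s)\vee R(t)\ \text{ for each rule } s\to t,\qquad \neg R(q_{\rm accept}(X,Y)).
$$

If the machine accepts $x$, then $\Phi_x$ has no model. If it halts and rejects, then the finite set $\rho$ of configurations in its run is a model.

In the latter case, let $B$ consist of $a$ and all subterms of members of $\rho$. Since $B$ is finite and closed under subterms, its singletons together with $H\setminus B$ form a finite compositional partition. So $\rho$ is regular.

The system $E_x$ of Theorem 3 thus has $\chi_{\rm reg}=2$ if $x$ is rejected, and $\chi=2^r$ if $x$ is accepted. The number of literal occurrences in $\Phi_x$ does not depend on $x$, so the number of equations in $E_x$ is bounded. A separating algorithm would contradict the choice of the machine.

*Part 2.* Suppose that $x$ is rejected, and take the two-colouring obtained from $\rho$ in the proofs of Lemmas 3 and 2. The colour of a term with root $h$ depends only on which of its arguments lie in $\rho$ and which equal $a$. Take the following domains:

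- the singletons of $B$;
- the two colour classes of terms with root $h$;
- the set of all remaining terms.

This partition rejects $E_x$, since every side of an equation of $E_x$ has root $h$.

To see that it is compositional, let $u_i\approx v_i$ for all $i$, with $\bar u\ne\bar v$. Wherever $u_i\ne v_i$, both terms lie outside $B$. Hence $f(\bar u)$ and $f(\bar v)$ lie outside $B$. If $f\ne h$, both belong to the last domain. If $f=h$, they have the same colour.

*Part 3.* Enlarging the signature and $m$ if necessary, apply Theorem 3 to the clauses

$$
R(e(X,X)),\qquad \neg R(e(s(X),0)),\qquad \neg R(e(s(X),s(Y)))\vee R(e(X,Y)).
$$

The set $\{e(t,t):t\in H\}$ is a model. Suppose that some model were invariant under a congruence $\equiv$ with finitely many classes. Then $s^i(0)\equiv s^j(0)$ for some $i>j$, and the first clause gives $R(e(s^i(0),s^j(0)))$. Using the third clause $j$ times gives $R(e(s^{i-j}(0),0))$, which contradicts the second. So there is no regular model. ∎

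### Proof of Theorem 4 (Type errors and finite failure)

Fix a partition $\mathcal D$. Let $\Theta_0$ contain all tuples of domains, and put $\Theta_{d+1}=F(\Theta_d)$. Since $F$ is monotone, this sequence decreases, and each $\Theta_d$ contains every supported typing. If $\mathcal D$ is finite, the sequence becomes constant, and its final value is supported.

**Claim A.** If $\sigma$ solves an unfolding of depth $d$ of a goal $G$, then $G$ is not wrong in $\sigma$ under $\Theta_d$.

The equations of $G$ are true in $\sigma$, and no call is wrong under $\Theta_0$. At depth $d+1$, a call $p(\bar Y)$ is replaced by $E\theta$, where $E$ is an unfolding of depth $d$ of a branch and $\theta$ is the substitution of Definition 6. The state $X\mapsto X\theta\sigma$ solves $E$. By induction, the branch is not wrong in this state under $\Theta_d$. So the tuple of domains of $\bar Y\sigma$ belongs to $\Theta_{d+1}(p)$.

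**Claim B.** Let $\mathcal D$ be compositional, with quotient algebra $A=H/{\approx}$. If $G$ is not wrong in $\sigma$ under $\Theta_d$, then some unfolding of $G$ of depth $d$ has a solution in $A$ that sends each variable $Y$ of $G$ to the domain of $Y\sigma$.

This assignment solves the equations of $G$ in $A$, which settles depth $0$. At depth $d+1$, each call $p(\bar Y)$ has a branch that is not wrong under $\Theta_d$ in some state $\tau$ with $X_j\tau\approx Y_j\sigma$ for all $j$. By induction, an unfolding of depth $d$ of that branch has a solution in $A$ sending each head variable $X_j$ that occurs in it to the domain of $Y_j\sigma$. All other variables are made fresh, so the solutions for the different calls combine.

*2 implies 1.* Let a finite partition reject $Q$, and choose $d$ such that $\Theta_d$ is supported. By Claim A, no unfolding of $Q$ of depth $d$ is unifiable.

*1 implies 3.* Let $Q$ fail at depth $d$. Up to renaming, it has finitely many unfoldings of that depth. By Theorem 1, each is rejected by a finite compositional partition. Their common refinement $\mathcal D$ is finite and compositional, and it rejects all these unfoldings.

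None of the unfoldings has a solution in the quotient algebra, since choosing representatives would give a state in which it is not wrong. By Claim B, $Q$ is wrong in every state under $\Theta_d$, and hence under every supported typing.

*3 implies 2* is immediate. ∎

### Proof of Theorem 5 (Domains for a query)

*Upper bound.* Let $\kappa\ge2$ bound the size of the program. An unfolding of depth $d$ replaces at most $q(1+\kappa+\dots+\kappa^{d-1})\le q\kappa^d$ calls, with at most $\kappa$ choices for each. So there are at most $\kappa^{q\kappa^d}$ unfoldings, each with at most $q+q\kappa^{d+1}$ non-variable subterms. By Theorem 1, the common refinement in the previous proof has at most

$$
2^{(q+q\kappa^{d+1})\,\kappa^{q\kappa^d}}\le\exp_3(O(q+d))
$$

domains.

*Lower bound.* Take the program

```
walk(N,X,Y,U,V) :- N = 0, X = f(U,_), Y = f(V,_) ;
                   N = 0, X = f(_,U), Y = f(_,V) ;
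                   N = s(M), walk(M,X,Y,X1,Y1), walk(M,X1,Y1,U,V).
```

and let $Q_d$ be

$$
N=s^d(0),\quad U=a,\quad V=b,\quad X=Y,\quad \mathit{walk}(N,X,Y,U,V).
$$

Give the arguments of the call the ground values $s^d(0),x,y,u,v$. These values extend to a solution of some unfolding of the call of depth $d+1$ if and only if

$$
\text{some word in }\{f_1,f_2\}^{2^d}\text{ is an address of $u$ in $x$ and of $v$ in $y$.} \tag{4}
$$

This follows by induction on $d$. For $d=0$ only the first two branches apply. For $d>0$ only the third applies, and it concatenates two addresses of length $2^{d-1}$. The same induction shows that no call is deleted in such an unfolding, so it is also an unfolding of every greater depth.

Condition (4) cannot hold with $x=y$, $u=a$ and $v=b$. Hence $Q_d$ fails at depth $d+1$.

There are $\exp_3(d)$ complete binary $f$-trees of height $2^d$ with leaves in $\{a,b\}$. In a partition with fewer domains, two different such trees $x,y$ share a domain. After exchanging them if necessary, (4) holds with $u=a$ and $v=b$.

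In the corresponding state, $X=Y$ is false and the other equations of $Q_d$ are true. By Claim A, the call is not wrong under $\Theta_e$ for any $e\ge d+1$, and $\Theta_e$ is supported for large $e$. So the partition does not reject $Q_d$. ∎
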